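# Gradient Budgets for Linear Inverse Problems with GAN Priors: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for projected gradient descent (PGD) with a GAN prior count projections onto the range of the generator. In practice, each projection is replaced by gradient descent in the latent space, and the cost is the total number of latent updates. We determine how small this number can be when the generator is chosen as favorably as possible. Consider $m$ Gaussian measurements in $\mathbb R^n$, latent dimension $k$, and priors on $N$ points, with $\ln n\ll\ln N\ll m\ll n$. The worst-case answer is
$$(2+o(1))\,\frac{n\ln N}{km}.$$
Below this budget, there is a prior on which no generator asymptotically beats the zero estimate, although one exact projection recovers the signal. Above it, every prior admits a smooth generator with which the PGD-GAN algorithm of Shah and Hegde succeeds. For priors produced by $L$-Lipschitz generators, the threshold is $(2+o(1))(n/m)\ln L$.

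## 1. Introduction

### 1.1 Motivation

In compressive sensing, we observe
$$y=Ax^*,\qquad A\in\mathbb R^{m\times n},\quad m\ll n,$$
and recover $x^*$ using prior knowledge. Bora et al. [1] proposed to encode this knowledge in a generator $G:\mathbb R^k\to\mathbb R^n$. The number of measurements is then governed by the metric entropy of the range of $G$, and not by $n$.

Shah and Hegde [2] gave an algorithm for this model, PGD-GAN, whose analysis is also free of $n$. It runs for $T$ outer iterations, each ending with a projection onto the range of $G$. Their proof takes this projection to be exact. Their implementation substitutes $T_{in}$ latent gradient updates, and their experiments compare algorithms at a fixed *budget*
$$B=T\times T_{in}.$$

A poorly parameterized generator can defeat the inner loop. However, many generators describe the same signals, and one might hope to train one that is easy to invert. We therefore ask: *how large must the budget be if the generator is the best possible one for the prior?*

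### 1.2 Our Contributions

We answer this question, including the leading constant. Write
$$B^*=\frac{2n\ln N}{km}.$$

First, we prove a lower bound that holds for all generators, even with exact gradients and repeated use of the same measurements (Theorems 2.3 and 2.4). For some priors, a budget of $(1-\varepsilon)B^*$ yields an estimate nearly orthogonal to the signal. The starting point is that the inner loop never needs the full ambient gradient. It can be simulated by multiplying vectors by $A$, with no access to $A^T$.

Second, we show that PGD-GAN attains this bound for every prior (Theorem 2.5). With a suitable generator,
$$\|x_T-x^*\|^2\le 2\,(B^*/B+\varepsilon)^T.$$
Thus, once $B$ exceeds the threshold, accuracy improves when the *same* budget is divided among more outer iterations, subject to a mild lower bound on $kT_{in}$.

Our generator is a smooth look-up table, with no useful bound on its size or Lipschitz constant. Its purpose is to establish that the threshold is exact. We do not propose it as a practical architecture.

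### 1.3 Related Work

Algorithmic guarantees for generative priors are mainly of two kinds. The first assumes an exact, approximate or learned projection [2, 3, 4]. The second analyzes latent descent for special generators, such as random expansive networks [5].

Known lower bounds concern the number of measurements [6, 7] or the conditional hardness of inverting a worst-case network [8]. They leave open that a different generator for the same prior has a dimension-free budget. We rule this out unconditionally.

The closest lower bounds are in transpose-free linear algebra [9, 10]. Dereziński, Epperly and Meyer [9] show that an unstructured $n\times n$ system needs $\Omega(n)$ products with $A$. We determine how much a prior reduces this number for Gaussian systems. Our stopped likelihood ratio argument follows the approach of Simchowitz, El Alaoui and Recht [11], and is related to lower bounds for adaptive sparse recovery [12]. Bound (2.2) below is an exact-gradient analogue of spectral bounds for statistical queries [13].

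The idea of programming a differentiable model so that gradient descent simulates another algorithm is due to Abbe and Sandon [14]; see also [15]. Those simulations allow polynomial overhead. Ours uses exactly $k$ parameters and extracts $k$ readings from every update. The estimator being simulated is a rescaled form of averaged exponential weights [16].

## 2. Algorithm and Main Results

### 2.1 Setup

The matrix $A$ has independent $N(0,1/m)$ entries. The signal $x^*$ is drawn independently from a prior $\pi$ on the Euclidean unit ball. The generator is any differentiable map $G:\mathbb R^k\to\mathbb R^n$, with Jacobian $J$. It may depend on $\pi$ and on all numerical parameters, but not on $A$ or $x^*$. We write $a\ll b$ for $a/b\to0$.

We use three standard facts [17, Chapters 2 and 6].

- **(F1)** A standard Gaussian $a\times b$ matrix with $a\le b$ has expected operator norm at most $\sqrt a+\sqrt b$. Its singular values lie in $\sqrt b\pm(\sqrt a+s)$ with probability at least $1-2e^{-s^2/2}$.
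- **(F2)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2}$.
- **(F3)** $\mathbb P(|\chi^2_\ell/\ell-1|>s)\le2e^{-\ell s^2/8}$ for $0<s<1$.

### 2.2 Algorithm

We study PGD-GAN with its inner loop written out. We square the inner loss of [2], using $\frac12\|w_t-G(z)\|^2$, and carry $z$ over between outer iterations.

> **Algorithm 1 (PGD-GAN).** Set $x_0=0$ and $z=0$. For $t=0,\dots,T-1$:
>
> 1. $w_t\leftarrow x_t+\eta A^T(y-Ax_t)$.
> 2. Repeat $T_{in}$ times: $z\leftarrow z+\eta_{in}J(z)^T(w_t-G(z))$.
> 3. $x_{t+1}\leftarrow G(z)$.
>
> Output $\widehat x=x_T$.

### 2.3 Projection Step

The inner loop sees $w_t$ only through the Jacobian. The following definition captures this restriction.

**Definition 2.1.** A *$q$-probe method* receives $y$, adaptively chooses at most $q$ vectors $v$, and observes $Av$ for each. It may be randomized and use unlimited computation. It outputs a vector $\widehat x$ in the span of its probes. We denote the orthogonal projection onto this span by $\Pi$.

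**Lemma 2.2.** *For every $G$, Algorithm 1 is a $(kB+T)$-probe method.*

*Proof.* We have
$$J^T(w_t-G(z))=J^T(x_t-G(z))+\eta\,(AJ)^T(y-Ax_t).$$
It therefore suffices to probe $x_1,\dots,x_T$ and the $k$ columns of each Jacobian. ∎

The same proof allows other latent initializations, inner restarts, momentum and Adam. Likewise, $B$ updates of the latent descent in [1] form a $((k+1)B+1)$-probe method.

### 2.4 Analysis: Lower Bound

For a prior on the unit sphere, let
$$\beta(q,a)=\sup_P\ \pi\{x:\|Px\|^2\ge a\},$$
where $P$ ranges over orthogonal projections of rank at most $q$. Since $\|\widehat x-x^*\|^2\ge1-\|\Pi x^*\|^2$, it suffices to control the energy captured by the probes.

**Theorem 2.3.** *For every prior on the unit sphere, every $q$-probe method, and all $a\in(0,1)$ and $\theta\in(0,1]$,*
$$\mathbb P(\|\Pi x^*\|^2\ge a)\le\Big[(1-a)^{-(1+\theta)m/2}\,\beta(q,a)\Big]^{\theta/(1+\theta)}.\tag{2.1}$$
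*In particular, if $\Lambda$ is the largest eigenvalue of $\mathbb E\,x^*x^{*T}$, then*
$$\mathbb P\Big(\|\Pi x^*\|^2\ge\tfrac1{m+1}\Big)\le\sqrt{e(m+1)q\Lambda}.\tag{2.2}$$

*Proof.* Fix the method's random seed, and rescale $A$ to have $N(0,1)$ entries. We may take the probes $v_1,v_2,\dots$ to be orthonormal. Append $q+1$ spare zero coordinates to the signals, and as many independent Gaussian columns to $A$.

Let $\mathbb P_x$ be the law with signal $x$. Let $\mathbb P_0$ be the law in which $y\sim N(0,I_m)$ is independent of $A$. Put $E_x=\{\|\Pi x\|^2\ge a\}$. Under $\mathbb P_0$, the projection $\Pi$ does not depend on $x$, so
$$\int\mathbb P_0(E_x)\,d\pi(x)\le\beta(q,a).\tag{2.3}$$

Fix $x$ and set $\alpha_j=\sum_{i\le j}\langle v_i,x\rangle^2$. Modify the method as follows. Stop it just before the first probe that would give $\alpha_j\ge a$, or at its end if there is no such probe. At this point we know whether $E_x$ occurs. Make one further orthonormal probe that brings $\alpha$ to exactly $a$, by mixing the unprobed component of $x$ with a spare coordinate. Finally, probe unused spare coordinates until there are $q+1$ probes. Under both laws, $E_x$ is an event of the modified transcript and has unchanged probability.

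Define
$$u_j=\frac{y-\sum_{i\le j}\langle v_i,x\rangle Av_i}{\sqrt{1-\alpha_j}},\qquad \gamma_j=\frac{\langle v_j,x\rangle}{\sqrt{1-\alpha_{j-1}}},$$
so that $1-\gamma_j^2=(1-\alpha_j)/(1-\alpha_{j-1})$. Under $\mathbb P_x$, the past reveals $A$ on $\operatorname{span}(x,v_1,\dots,v_{j-1})$ and leaves it standard Gaussian on the orthogonal complement. Hence, for some $\xi_j\sim N(0,I_m)$ independent of the past,
$$Av_j=\gamma_ju_{j-1}+\sqrt{1-\gamma_j^2}\,\xi_j,\qquad u_j=\sqrt{1-\gamma_j^2}\,u_{j-1}-\gamma_j\xi_j.\tag{2.4}$$

Under $\mathbb P_0$, the answer $Av_j$ is standard Gaussian given the past. The likelihood ratio of step $j$ is therefore
$$(1-\gamma_j^2)^{-m/2}\exp\big(\tfrac12\|Av_j\|^2-\tfrac12\|\xi_j\|^2\big).$$
By (2.4), the exponent equals $\frac12\|u_{j-1}\|^2-\frac12\|u_j\|^2$. The vector $y$ has the same distribution under both laws, so the full ratio telescopes to
$$\mathcal L=(1-a)^{-m/2}\exp\big(\tfrac12\|u_0\|^2-\tfrac12\|u_{q+1}\|^2\big).$$

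Let $r_j=\sqrt{(1-a)/(1-\alpha_j)}$, which is determined before answer $j$. Backward induction in (2.4) shows that under $\mathbb P_x$, given the transcript up to time $j$,
$$u_{q+1}\sim N\big(r_ju_j,(1-r_j^2)I_m\big).$$
Thus $(u_0,u_{q+1})$ consists of $m$ independent standard Gaussian pairs with correlation $\sqrt{1-a}$. For one pair, half the difference of the squares has the law of $\sqrt a\,ZZ'$, with $Z,Z'$ independent standard Gaussians. Consequently,
$$\mathbb E_0\mathcal L^{1+\theta}=\mathbb E_x\mathcal L^\theta=(1-a)^{-\theta m/2}(1-\theta^2a)^{-m/2}\le(1-a)^{-\theta(1+\theta)m/2},$$
where we used $1-\theta^2a\ge(1-a)^{\theta^2}$. Hölder's inequality gives
$$\mathbb P_x(E_x)\le(1-a)^{-\theta m/2}\,\mathbb P_0(E_x)^{\theta/(1+\theta)}.$$
Integrating over $x$ and using Jensen's inequality and (2.3) proves (2.1).

For (2.2), take $\theta=1$ and $a=1/(m+1)$. Then $(1-a)^{-m}\le e$, and Markov's inequality gives $\beta(q,a)\le q\Lambda/a$. ∎

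We now exhibit a prior for which $\beta$ is very small.

**Theorem 2.4.** *Fix $\varepsilon\in(0,1)$. Let $n\to\infty$ with $m\ll n$, $N\ge n^{9/\varepsilon}$ and $\ln N\ll n$. There is a uniform prior on $N$ unit vectors for which every method with*
$$q\le(1-\varepsilon)\,n\,(1-N^{-2/m})$$
*probes satisfies $\|\widehat x-x^*\|^2\ge\max\{\varepsilon/2,\,N^{-2/m}\}$ with probability $1-o(1)$.*

*Proof.* Put $a_*=1-N^{-2/m}$ and $a=(1-\varepsilon/2)a_*$. We may take $q=\lfloor(1-\varepsilon)na_*\rfloor$. Since $a_*\ge\frac12\min\{1,2\ln N/m\}$, we have $q\gg\ln N$.

Take the points $g_i/\|g_i\|$, where $g_1,\dots,g_N$ are independent standard Gaussian vectors. By (F3), with high probability all $\|g_i\|^2$ equal $(1+o(1))n$.

Let $\Gamma$ have any $M=n^2$ of the $g_i$ as its columns. The function $\sup_P\|P\Gamma\|_F$, over projections of rank at most $q$, is 1-Lipschitz. By (F1), its mean is at most $\sqrt q(\sqrt M+\sqrt n)$. By (F2) and a union bound over at most $N^M$ choices of columns, with high probability every such $\Gamma$ satisfies
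$$\sup_P\|P\Gamma\|_F\le\sqrt q(\sqrt M+\sqrt n)+2\sqrt{M\ln N}=(1+o(1))\sqrt{qM}.$$

Fix a realization with both properties. For any $P$, any $M$ of our points include one with $\|Px\|^2\le(1+o(1))q/n<a$. Hence $\beta(q,a)\le n^2/N$.

Concavity gives $1-a\ge(1-a_*)^{1-\varepsilon/2}$, so $(1-a)^{-m/2}\le N^{1-\varepsilon/2}$. With $\theta=\varepsilon/4$, the bracket in (2.1) is at most $n^2N^{-\varepsilon/4}\to0$. With probability $1-o(1)$, the squared error therefore exceeds $1-a\ge\max\{\varepsilon/2,N^{-2/m}\}$. ∎

When $m\gg\ln N$, the probe threshold is $(1-o(1))kB^*$ and the error bound is $1-o(1)$. By Lemma 2.2, this gives the lower bound $(1-o(1))B^*$ on the budget whenever $kT_{in}\to\infty$.

### 2.5 Analysis: Upper Bound

**Theorem 2.5.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $\mathcal N$ be a set of $N$ points in the unit ball, including $0$. Let the support of $\pi$ lie within distance $C^{-T}$ of $\mathcal N$. Assume*
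$$N\ge C,\qquad C\ln N\le m\le n/C,\qquad kT_{in}\ge C\ln(2T),\qquad B\ge B^*.$$
*Then, for any $\eta,\eta_{in}>0$, there is a $C^\infty$ generator for which Algorithm 1 satisfies*
$$\|x_T-x^*\|^2\le2\,(B^*/B+\varepsilon)^T\tag{2.5}$$
*with probability at least $1-\varepsilon$. The generator can be chosen to agree with any prescribed smooth generator outside a set of $N(0,I_k)$-measure at most $\varepsilon$.*

*Proof.* We first design an estimator that takes $kB$ scalar readings of the ambient gradient. We then build a generator that executes it.

Choose $\theta>0$ small in terms of $\varepsilon$, and then $C$ large. The notation $O(\cdot)$ hides absolute constants. Put $\mu=m/n\le\theta^2$.

**Step 1: The estimator.** There are $T$ rounds. Round $t$ has a center $\bar x_t$ and a residual $\rho_t=A^TA(x^*-\bar x_t)$. A *reading* is a number $c=\langle v,\rho_t\rangle$, for a fresh $v\sim N(0,I_n)$. The estimator maintains a probability vector $p$ on $\mathcal N$, whose mean is denoted by $\bar p$.

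Initially $p$ is uniform, $\bar x_0=0$ and $R_{-1}=1$. Set $\ell=\lceil\theta kT_{in}\rceil$ and $r=kT_{in}-\ell$. Fix a continuous $\phi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Round $t$ has four stages.

1. *Calibrate.* Take $\ell$ readings and set $R_t^2=\frac\mu\ell\sum c^2+C_1\theta R_{t-1}^2$, where $C_1$ is a large absolute constant.
2. *Prune.* Multiply each $p(x)$ by $\phi(\|x-\bar x_t\|/R_t)$ and normalize.
3. *Update.* Put $\kappa_t=\mu/R_t^2$. For each of $r$ further readings, multiply $p(x)$ by $e^{g(x)}$ and normalize, where
$$g(x)=\kappa_t\big(c\,\langle v,x-\bar x_t\rangle-\tfrac12\|x-\bar x_t\|^2\big).$$
4. *Recenter.* Let $\bar x_{t+1}$ be the average of the $r$ means $\bar p$ held just before these updates.

**Step 2: The radius tracks the error.** Apply (F1), and apply (F3) with polarization and a union bound. With probability at least $1-\varepsilon/12$, the eigenvalues of $\mu AA^T$ lie in $1\pm\theta$ and
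$$|\langle h,(A^TA-I)h'\rangle|\le\theta^2\|h\|\|h'\|\qquad(h,h'\in\mathcal N-x^*).$$
Fix such a pair $(A,x^*)$, and let $x^\circ\in\mathcal N$ be nearest to $x^*$.

By (F3), with probability at least $1-\varepsilon/12$, every calibration has $\frac1\ell\sum c^2=(1\pm\theta)\|\rho_t\|^2$. We stop the analysis if a calibration fails.

Let $d_t=\|\bar x_t-x^*\|$. Let $D_t$ be the convex hull of the support of $p$ after pruning in round $t$, and let $D_{-1}=\operatorname{conv}\mathcal N$. We claim inductively that $p(x^\circ)>0$, that $D_t$ lies within $4R_t$ of $x^*$, and that
$$\max\{d_t^2,\ \mu\|\rho_t\|^2,\ \theta R_{t-1}^2\}\le R_t^2\le d_t^2+O(\theta)R_{t-1}^2.\tag{2.6}$$

The first two claims hold for $t=-1$. For the inductive step, note that $\bar x_t\in D_{t-1}$, so $d_t\le4R_{t-1}$. Bilinearity gives
$$|\langle h,(A^TA-I)h'\rangle|\le16\theta^2R_{t-1}^2\qquad(h,h'\in D_{t-1}-x^*).\tag{2.7}$$
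Also $\mu\|\rho_t\|^2=(1\pm\theta)\|A(x^*-\bar x_t)\|^2$. Hence $d_t^2$, $\mu\|\rho_t\|^2$ and $\frac\mu\ell\sum c^2$ differ by $O(\theta R_{t-1}^2)$, with a constant independent of $C_1$. Taking $C_1$ large gives (2.6).

It follows that $R_t\ge\theta^{T/2}$, and so $\|x^\circ-x^*\|\le C^{-T}\le\theta R_t$. Thus $\|x^\circ-\bar x_t\|\le2R_t$, and pruning cannot decrease $p(x^\circ)$. Every surviving point lies within $3R_t+d_t\le4R_t$ of $x^*$. This proves the claim.

**Step 3: Progress per reading.** Consider one update in round $t$, and condition on the past. Let $x,x'\in D_t$, $u=x-x'$ and $0\le\lambda\le1$. By (2.6) and (2.7),
$$\|u\|=O(R_t),\qquad\kappa_t\|\rho_t\|^2\le1,\qquad\langle u,\rho_t\rangle=\langle u,x^*-\bar x_t\rangle+O(\theta R_t^2).$$
Put $b=\lambda\kappa_t\langle u,\rho_t\rangle=O(\lambda\mu)$ and $s=\lambda^2\kappa_t^2\|u\|^2\|\rho_t\|^2\le\lambda^2\kappa_t\|u\|^2=O(\lambda^2\mu)$. Diagonalizing a Gaussian quadratic form of rank at most two gives
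$$\ln\mathbb E\,e^{\lambda\kappa_t\langle v,u\rangle\langle v,\rho_t\rangle}=-\tfrac12\ln\big((1-b)^2-s\big)=b+\tfrac s2+O(\lambda^2\mu^2).$$
Adding the deterministic part of $g$, we obtain
$$\ln\mathbb E\,e^{\lambda(g(x)-g(x'))}\le\frac{\lambda\kappa_t}2\Big(\|x'-x^*\|^2-\|x-x^*\|^2+\lambda\|x-x'\|^2\Big)+O(\lambda\theta\mu).\tag{2.8}$$

The update multiplies $\Phi=1/p(x^\circ)$ by $UW$, where
$$U=e^{g(\bar p)-g(x^\circ)},\qquad W=\sum_xp(x)e^{g(x)-g(\bar p)}.$$

To bound $W$, take $\lambda=1$ and $x'=\bar p$ in (2.8). The main term becomes $\kappa_t\langle x-\bar p,x^*-\bar p\rangle$. It is $O(\mu)$ and has mean zero under $p$. Therefore $\mathbb EW\le e^{O(\mu^2+\theta\mu)}=e^{O(\theta\mu)}$.

To bound $U$, take $\lambda=\theta/(1-\theta)$, $x=\bar p$ and $x'=x^\circ$. Then
$$\ln\mathbb EU^\lambda\le-\tfrac12\lambda\kappa_t\|\bar p-x^*\|^2+O(\lambda\theta\mu).$$
By Hölder's inequality, for an absolute constant $C_2$,
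$$\mathbb E(UW)^\theta\le(\mathbb EU^\lambda)^{1-\theta}(\mathbb EW)^\theta\le\exp\big(-\tfrac12\theta\kappa_t\|\bar p-x^*\|^2+C_2\theta^2\mu\big).$$

Pruning does not increase $\Phi$. Hence, with the sum taken over the updates made so far,
$$\Phi^\theta\exp\Big(\theta\sum\big(\tfrac12\kappa_t\|\bar p-x^*\|^2-C_2\theta\mu\big)\Big)$$
is a supermartingale starting at $N^\theta$. Since $\Phi\ge1$, Markov's inequality shows that, except with probability $N^{-\theta^2}\le\varepsilon/12$,
$$\sum\tfrac12\kappa_t\|\bar p-x^*\|^2\le(1+\theta)\ln N+C_2\theta\mu Tr.$$

By convexity, round $t$ contributes at least $\mu r\,d_{t+1}^2/(2R_t^2)$ to the left side. Using $Tr\ge(1-2\theta)kB$ and $B\ge B^*$, we get
$$\frac1T\sum_{t=0}^{T-1}\frac{d_{t+1}^2}{R_t^2}\le\frac{B^*}B+O(\theta).$$
Set $R_T=d_T$. By (2.6), a bound of the same form holds for the average of $R_{t+1}^2/R_t^2$. The arithmetic–geometric mean inequality and $R_0^2\le1+O(\theta)$ now give
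$$d_T^2\le\tfrac32\,(B^*/B+\varepsilon)^T.\tag{2.9}$$

By Fubini's theorem, we can fix nonzero reading vectors such that, with probability at least $1-\varepsilon/4$ over $(A,x^*)$, the weights never all vanish and (2.9) holds. Group these vectors, in order, into matrices $V_1,\dots,V_B\in\mathbb R^{n\times k}$.

**Step 4: Tolerance to rounding.** Each center is now a deterministic function $X_t$ of the readings from earlier rounds. This function is continuous on the open set where the weights never all vanish. Set it to $0$ elsewhere.

A *$\tau$-run* consists of centers $\tilde x_0=0,\dots,\tilde x_T$ and readings $\tilde c_1,\dots,\tilde c_B\in\mathbb R^k$ such that
$$\|\tilde x_t-X_t(\tilde c)\|\le\tau,\qquad\|\tilde c_i-V_i^TA^TA(x^*-\tilde x_t)\|\le\tau\quad\text{for $i$ in round $t$}.$$
On the success event of Step 3, continuity and induction on $t$ show that all $\tau$-runs approach the exact run as $\tau\to0$. We can therefore fix $\tau>0$ such that, with probability at least $1-\varepsilon/2$, every point within $\tau$ of the final center of any $\tau$-run satisfies (2.5).

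**Step 5: The generator.** We make Algorithm 1 perform a $\tau$-run, with the position of $z$ recording all past readings. Our generator will have $G(0)=0$, so the algorithm is exact when $x^*=0$. We disregard that case below.

Choose a finite set $F\ni0$ that is $\tau$-dense in the unit ball and contains no nonzero atom of $\pi$. For $x\ne x^*$, the vector $V_i^TA^TA(x^*-x)$ is a nonzero polynomial in $A$, and so is almost surely nonzero. Hence there is $M\ge1$ such that, outside an event of probability $\varepsilon/4$,
$$\|A\|\le M,\qquad 3/M\le\|V_i^TA^TA(x^*-x)\|\le M\quad(i\le B,\ x\in F).\tag{2.10}$$

Put $\sigma=\min\{\tau/2,1/M\}$. Choose $\zeta\in(0,\tau)$ so small that, under (2.10), whenever $x_t$ and $G(z)$ are both within $\zeta$ of some $x\in F$,
$$\big\|\eta^{-1}V_i^T(w_t-G(z))-V_i^TA^TA(x^*-x)\big\|\le\sigma/2\quad\text{for all }i.\tag{2.11}$$

We build a finite tree of depth $B$, one level at a time. A node $\nu$ at depth $i$ has a cube $Q_\nu\subset\mathbb R^k$ and a record $(\tilde c_1,\dots,\tilde c_i)$. Its *label* $f_\nu$ is the point of $F$ nearest to $X_t(\tilde c)$, where $t=\lfloor i/T_{in}\rfloor$ and ties are broken by a fixed rule. Along any branch, the label is constant within each round. The root is a small cube centered at $0$, with label $0$.

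Fix a ball around the origin of Gaussian measure at least $1-\varepsilon/2$. For a node $\nu$ at depth $i<B$, choose $K_\nu$ so large that $\|z\|\le\sigma K_\nu/2$ on $Q_\nu$, and that the shell
$$H_\nu=\{z:K_\nu/M\le\|z\|\le3MK_\nu\}$$
avoids this ball and all earlier cubes and shells. Subdivide $Q_\nu$ dyadically. On a subcube with center $z^\circ$, define
$$G(z)=\chi(z)\Big(f_\nu+\frac{K_\nu}{\eta\,\eta_{in}}V_{i+1}(z-z^\circ)\Big).$$
Here $\chi$ is a smooth cutoff supported in the interior of the subcube and equal to $1$ on an open concentric *core*. Take the subcubes small enough that the linear term has norm at most $\zeta$. At the root, shrink the cube instead of subdividing it. At depth $B$, omit the linear term.

Suppose that (2.10) holds and that the latent iterates have followed cores along a branch down to $\nu$. Then $x_t$ and $G(z)$ are within $\zeta$ of $f_\nu$. The next iterate is
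$$z^+=z+K_\nu\eta^{-1}V_{i+1}^T(w_t-G(z)).$$
By (2.11), $z^+/K_\nu$ is within $\sigma$ of $V_{i+1}^TA^TA(x^*-f_\nu)$. In particular,
$$2K_\nu/M\le\|z^+\|\le2MK_\nu.$$

Cover this last shell by finitely many grid cubes of diameter at most $\sigma K_\nu$. They lie in $H_\nu$ and form the children of $\nu$. Each child appends its own center, divided by $K_\nu$, to the record. The child containing $z^+$ thus records the next reading with error at most $2\sigma\le\tau$.

It remains to ensure that the iterates land in cores. The law of $z^+$ on the event under consideration depends only on parts of $G$ that are already defined. For almost every translation of the grid, this law gives zero mass to the boundaries of all dyadic subcubes. Use such a translation. The cores can then be chosen to miss arbitrarily little mass, at most $\varepsilon/4$ over the whole tree.

Set $G=0$ elsewhere. It is smooth, being a finite sum of smooth functions with disjoint supports. Outside events of total probability $\varepsilon/2$, the labels and records form a $\tau$-run, and $x_T$ is within $\tau$ of its final center. Step 4 now gives (2.5).

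Finally, inside the fixed ball the construction uses only the root cube, which can be arbitrarily small. We may therefore add any prescribed generator, multiplied by a smooth cutoff that vanishes on this cube and outside the ball. This proves the last assertion. ∎

The same generator also works for $B$ updates of latent descent on $\frac12\|y-AG(z)\|^2$, started at $0$ with step size $\eta\eta_{in}$. One only replaces $x_t$ by $G(z)$ in (2.11). The algorithms of [1] and [2] therefore have the same threshold as $k\to\infty$.

## 3. Models and Consequences

We first apply the results to Lipschitz models. Let $\mathcal P(k,L)$ consist of the priors supported in the range of an $L$-Lipschitz map from the unit ball of $\mathbb R^k$ to that of $\mathbb R^n$. The generator used for recovery has latent dimension $k$ but need not be this map.

**Corollary 3.1.** *Let $k,L\to\infty$ with $\ln n\ll k\ln L\ll m\ll n$, and fix $\varepsilon,\delta\in(0,1)$.*

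*(a) For every $\pi\in\mathcal P(k,L)$, there are a smooth generator and loop lengths with $B\le(2+\varepsilon)\frac nm\ln L$ for which Algorithm 1 has squared error at most $\delta$ with probability at least $1-\delta$.*

*(b) For some $\pi\in\mathcal P(k,L)$, every generator and all loop lengths with $B\le(2-\varepsilon)\frac nm\ln L$ give squared error at least $1-o(1)$ with probability $1-o(1)$.*

*Proof.* (a) Choose $\varepsilon'\le\delta$ and a constant $T$ such that $2\big((1+\varepsilon/4)^{-1}+\varepsilon'\big)^T\le\delta$. Let $C=C(\varepsilon')$ be as in Theorem 2.5. By the volume bound, the range has a $C^{-T}$-net that includes $0$ and has $N=\lceil(3LC^T)^k\rceil+1$ points, after padding if necessary. Then $B^*=(2+o(1))\frac nm\ln L\to\infty$. Apply Theorem 2.5 with $T_{in}=\lceil(1+\varepsilon/4)B^*/T\rceil$.

(b) The latent ball contains $N=\lfloor(L/2)^k\rfloor$ points $z_i$ at mutual distances at least $2/L$. Let $s_1,\dots,s_N$ be the unit vectors from Theorem 2.4, applied with $\varepsilon/4$. The map
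$$z\mapsto\sum_is_i\max\{0,1-L\|z-z_i\|\}$$
is $L$-Lipschitz, takes values in the unit ball, and attains every $s_i$. Algorithm 1 uses at most
$$(k+1)B\le(1-\varepsilon/2+o(1))\,n(1-N^{-2/m})$$
probes, and $N^{-2/m}\to1$. ∎

The difficulty in (b) lies entirely in the inner loop. The random vectors $s_i$ can be taken to have pairwise inner products $o(1)$. Moreover, with high probability $\langle s_i,A^Ty\rangle=\langle s_i,x^*\rangle+o(1)$ for all $i$. One exact projection of $A^Ty$ onto $\{s_i\}$ therefore returns $x^*$.

Our second model is sparsity. The uniform prior on the coordinate vectors has $\Lambda=1/n$. By (2.2), reaching squared error at most $1/2$ with probability at least $1/2$ requires
$$(k+1)(m+1)\,T\,T_{in}\ge\frac n{4e}.$$
There are generators of latent dimension $O(s)$ whose range contains all $s$-sparse vectors [7]. However, if $k$ and $m$ are polylogarithmic in $n$, every such generator needs a nearly linear number of updates, even on 1-sparse signals.

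These lower bounds describe growth with $n$ and never exceed $n/k$ updates. They are consistent with the MNIST experiment of [2], where $n/k\approx39$ and the budget is $3000$. Whether the threshold can be attained by generators of moderate size and Lipschitz constant remains open.
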